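# Exactly Three Kinds of Symmetric Ansatz Train on Every Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep quantum neural network (QNN) with a symmetric ansatz is expected to reach the ground state at a rate set by its effective dimension. The effective quantum neural tangent kernel (EQNTK) theorem of Wang et al. supports this expectation when the circuit is Haar-like on an invariant subspace. We replace that hypothesis by a necessary and sufficient one. Deep, randomly initialized gradient descent on a periodic ansatz finds every reachable ground state if and only if the orbit of the input state is a complex projective space, a real projective space, or the set of states with fixed weights in two orthogonal sectors. In these three cases we prove global convergence beyond an explicit depth that does not depend on the Hamiltonian, together with a kernel law valid at every iteration. In every other case, some Hamiltonian with a unique reachable ground state traps gradient descent with probability bounded below at all depths.

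## 1 Introduction

Symmetry is a standard way to make QNNs trainable in ground state preparation. It confines the state to an invariant subspace whose dimension $d_{\rm eff}$ can be far below $2^n$. Wang et al. [1] argued that a sufficiently deep symmetric circuit then converges exponentially, at a rate governed by $d_{\rm eff}$. Their main theorem assumes that the circuit matches the Haar measure on the subspace up to the fourth moment. Their Proposition 1 asserts the same conclusion for an arbitrary dynamical Lie algebra (DLA).

The Haar assumption excludes real circuits, symplectic circuits, free-fermion circuits, and inputs spread over several symmetry sectors. Rigorous results either insert Haar-random layers [2] or assume that the Hamiltonian lies in the DLA [3, 4]. In the opposite direction, traps are known for particular small groups [5, 6]. To our knowledge, it was not known which symmetric ansätze satisfy a convergence theorem for all Hamiltonians. This paper answers that question.

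**Contributions.**

1. We find the exact hypothesis of the EQNTK convergence theorem. The orbit of the input must be of one of three types (Theorems 2 and 3). This classification is the main result.
2. For all three types we prove global convergence of discrete gradient descent on the periodic ansatz itself, with no design assumption. The constant kernel of [1] is replaced by a state-dependent one that is accurate throughout training.
3. For all other orbits we show that no depth suffices. In particular, Proposition 1 of [1] fails for every ansatz whose DLA has dimension less than $d_{\rm eff}-1$ (Corollary 1).

| | Hypothesis | Conclusion | Converse |
|---|---|---|---|
| Wang et al. [1] | 4-design on the invariant subspace | approximate decay law | no |
| You et al. [2] | frozen Haar-random layers | gradient flow converges | no |
| Wiedmann et al. [3] | local surjectivity everywhere, $iH$ in the DLA | optimum or divergence | no |
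| This paper | orbit of type I, II or III | gradient descent converges for every $H$ | yes |

## 2 The orbit of the input decides the convergence of QNNs

### 2.1 Problem setup

**Ansatz.** Let $G_1,\dots,G_K$ be arbitrary Hermitian matrices, scaled so that $\|G_k\|\le1$. Put $X_k=-iG_k$, and let $\mathfrak g$ be the Lie algebra they generate. The circuit prepares $\psi(\theta)=U(\theta)\psi_0$, where
$$U(\theta)=u(\theta_1)\cdots u(\theta_L),\qquad u(\vartheta)=e^{\vartheta_1X_1}\cdots e^{\vartheta_KX_K}.$$
The $LK$ initial angles are i.i.d. Their law is fixed, has a density, and has $0$ in its support. The uniform law on $[-\pi,\pi]$ is an example.

**Definition 1 (Orbit and effective dimension).** Let $\mathcal G$ be the closure of the group generated by the gates. It is a compact connected Lie group. Let $V$ be the complex span of $\mathcal G\psi_0$, and put $d=d_{\rm eff}=\dim V$. The *orbit* is $M=\mathcal G[\psi_0]\subset\mathbb P(V)$. A state is *reachable* if it equals $[\psi(\theta)]$ for some $L$ and $\theta$.

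We assume $d\ge2$. From now on the gates are restricted to $V$ and the Hamiltonian $H$ is compressed to $V$. For a unit vector $\psi$, the tangent space $T_\psi M$ is a real subspace of $\psi^\perp$ with inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$.

**Training.** Let $f(\psi)=\langle\psi|H|\psi\rangle$ be the energy on $M$, and let $E(\theta)=f(\psi(\theta))$. Let $E_0$ be the least eigenvalue of $H$. As in [1], the loss is $\frac12(E(\theta)-C)^2$ with $C\le E_0$, so
$$\theta^{(t+1)}=\theta^{(t)}-\eta\,\big(E(\theta^{(t)})-C\big)\nabla E(\theta^{(t)}).$$
Write $\psi^{(t)}=\psi(\theta^{(t)})$ and $\varepsilon_t=E(\theta^{(t)})-E_0$. The tangent kernel is $Q^{(t)}=\|\nabla E(\theta^{(t)})\|^2$. Put $W=\lambda_{\max}(H)-C$, which we assume is positive.

**Convergence of QNNs.** The statement to be improved is the following.

**Theorem 1 (as stated in [1, Theorem 2]).** *If $U(\theta)$ matches the Haar distribution on $V$ up to the fourth moment, $LK\gg1$ and $\eta\ll1$, then for $C=E_0$ one has $\varepsilon_t\approx e^{-\eta\bar Q_St}\varepsilon_0$, with $\bar Q_S=O(LK\operatorname{Tr}(H^2)/d^2)$.*

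### 2.2 Admissible orbits and the orbit kernel

**Definition 2 (Admissible orbit).** The orbit is *admissible* if it has one of the following forms.

- **Type I.** $M=\mathbb P(V)$.
- **Type II.** $M=\{[v]:0\ne v\in V_{\mathbb R}\}$, for a real subspace $V_{\mathbb R}$ with $V=V_{\mathbb R}\oplus iV_{\mathbb R}$. The sum need not be orthogonal.
- **Type III.** $M=\{[v_1+v_2]:v_i\in V_i,\ \|v_i\|=r_i\}$, for an orthogonal splitting $V=V_1\oplus V_2$ into complex subspaces and $r_1,r_2>0$ with $r_1^2+r_2^2=1$.

**Definition 3 (Orbit kernel).** For $\xi\in T_\psi M$, with $dg$ the Haar probability measure, set
$$q_\psi(\xi)=\sum_k\int_{\mathcal G}\big(\operatorname{Re}\langle\xi|gX_kg^\dagger|\psi\rangle\big)^2dg,\qquad \bar Q(\psi)=L\,q_\psi(\operatorname{grad}f).$$
Let $\lambda$ be the least eigenvalue of $q_\psi$. By invariance it does not depend on $\psi$.

For an operator $A$ on $V\otimes V$, let $\mathcal R_gA=g^{\otimes2}A(g^{\otimes2})^\dagger$. Put $\Pi=\int\mathcal R_g\,dg$, and put $\mathcal T=\mathbb E\,\mathcal R_{u(\vartheta)}$ for one random layer. The *mixing depth* $\tau$ is the least $m\ge1$ with $\|(\mathcal T^m-\Pi)A\|\le\frac12\|A\|$ for all $A$, in operator norm.

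Neither $\lambda$ nor $\tau$ depends on $H$ or $L$. Lemma 1 shows that $\tau$ is always finite and that $\lambda>0$ on admissible orbits. Below, $(1\pm\alpha)x$ denotes a number between $(1-\alpha)x$ and $(1+\alpha)x$. The main theorem is proved in Appendix A.

**Theorem 2.** *Fix any generators and any input state.*

**(A)** *Suppose $M$ is admissible. Put $\Lambda=2d$ in types I and II, and $\Lambda=17d^4$ in type III. Let $0<\alpha\le\frac14$, $0<\delta<1$, and*
$$L\ \ge\ 10^6\,\alpha^{-2}\tau^2(K/\lambda)^{5/2}\Lambda\log(dL/\delta).\tag{1}$$
*Then for every $H$, every $C\le E_0$ and every $0<\eta\le\alpha/(4LKW^2)$, the following hold with probability at least $1-\delta$.*

1. *For all $t\ge0$, $Q^{(t)}=(1\pm\alpha)\bar Q(\psi^{(t)})$ and*
$$\varepsilon_{t+1}=\varepsilon_t-(1\pm2\alpha)\,\eta\,(\varepsilon_t+E_0-C)\,\bar Q(\psi^{(t)}).\tag{2}$$
2. *The parameters converge, and the limiting state minimizes the energy over $M$.*
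3. *Suppose $H$ has a unique ground state, lying in $M$, and spectral gap $\Delta$. Put $\gamma=4(1-2\alpha)\eta L\lambda\Delta$. Then*
$$\limsup_t\frac{\varepsilon_{t+1}}{\varepsilon_t}\le1-(E_0-C)\gamma\quad\text{if }C<E_0,$$
$$0<\liminf_t t\varepsilon_t\le\limsup_t t\varepsilon_t\le1/\gamma\quad\text{if }C=E_0.$$

**(B)** *Suppose $M$ is not admissible. Then there are a Hamiltonian with a unique, reachable ground state and constants $c_1,c_2>0$ with the following property. For every $L\ge1$, every $C\le E_0$ and every $0<\eta\le1/(4LKW^2)$,*
$$\Pr[\varepsilon_t\ge c_1\text{ for all }t]\ge c_2 .$$

The two cases are separated by the following geometric statement, proved in Appendix B.

**Theorem 3.** *Let $M$ be an orbit of a compact connected subgroup of $U(V)$ in $\mathbb P(V)$, and suppose $M$ spans $V$. The following are equivalent.*

1. *$M$ is admissible.*
2. *For every Hermitian $H$, every local minimum of $f$ on $M$ is global.*
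3. *Every complex projective line meets $M$ in a connected or empty set.*

**Remark.** (i) Suppose that, up to phases, $\mathcal G$ is $SU(d)$, or is $SO(d)$ with a real input. Call these the *isotropic* cases. The stabilizer of $[\psi]$ is irreducible on $T_\psi M$, so $q_\psi=\lambda\|\cdot\|^2$. For traceless generators with $G_k^2=I$ on $V$, taking the trace of $q_\psi$ gives $\lambda=Kd/(2d^2-2)$ and $\lambda=K/(d-1)$, respectively. For fixed $\alpha$, depth $\tilde O(\tau^2d^{7/2})$ then suffices.

(ii) For $SU(d)$ we have $\bar Q(\psi)=4L\lambda\operatorname{Var}_\psi(H)$. With the generators of (i) and traceless $H$, its Haar average is $4L\lambda\operatorname{Tr}(H^2)/(d+1)\approx2LK\operatorname{Tr}(H^2)/d^2$. This recovers the scale $\bar Q_S$ of Theorem 1 at initialization. The kernel vanishes at the ground state, however, so exponential decay requires $C<E_0$.

In the isotropic cases the exponential bound holds from the first step. The proof is in Appendix C.

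**Proposition 1.** *In an isotropic case, let $H$ have a unique ground state $\psi^*$, lying in $M$, and let $C<E_0$ and $0<a<1$. In Theorem 2(A), take $\alpha\le\frac14\sqrt{a\Delta/W}$, and also require $\eta\le a/(8LKW^2)$. On the event of that theorem, if $|\langle\psi^*|\psi^{(0)}\rangle|^2\ge a$, then*
$$\varepsilon_t\le\frac Wa\big(1-\eta L\lambda\Delta(E_0-C)\big)^t\qquad\text{for all }t\ge0 .$$

## 3 Symmetric pruning and admissibility

The pruning scheme of [1] removes gates and ties parameters in order to lower $d_{\rm eff}$. By Theorem 2, the pruned circuit has a guarantee for all Hamiltonians exactly when its orbit is admissible. The following obstructions are easy to check. They are proved in Appendix C.

**Corollary 1.** *Conclusion (B) of Theorem 2 holds in each of these cases:*

- *(a) $\dim\mathfrak g<d-1$ or $\dim M<d-1$;*
- *(b) $V$ is an orthogonal sum of three nonzero invariant subspaces;*
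- *(c) $M$ is a complex submanifold other than $\mathbb P(V)$.*

Thus a polynomial-size DLA acting on an exponentially large $V$ never trains on all Hamiltonians with reachable ground states. Any guarantee for such a circuit must use a relation between the Hamiltonian and the ansatz.

## 4 Examples

**Ansätze that always train.** The group $Sp(d/2)$ is transitive on the unit sphere, so symplectic circuits have type I. Real circuits generating $SO(d)$, with a real input, have type II. Symmetry-preserving circuits with this DLA are reported in [7]. The groups $G_2\subset SO(7)$ and $\mathrm{Spin}(7)\subset SO(8)$ are transitive on real spheres and also give type II. A circuit generating $SU(V_1)\times SU(V_2)$, with $\dim V_i\ge2$ and an input having weight in both sectors, has type III. For $d>2$, none of these groups is even a 2-design on $V$.

**Ansätze with traps.** Three independently controlled sectors fail, by (b). Two real sectors with a real input also fail, because the orbit of $SO(d_1)\times SO(d_2)$, with $d_i\ge2$, has dimension $d-2$.

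The Ising generators $\sigma^x_j$ and $\sigma^z_j\sigma^z_{j+1}$ on an open chain are the output of the structural pruning step in [1]. They generate $\mathfrak{so}(2n)$, whose irreducible subspaces here have dimension $2^{n-1}$. Hence (a) applies to every input once $n\ge8$. This is consistent with the Ising experiments of [1], where $iH$ lies in the DLA.

**Failure can be overwhelming.** Take single-qubit $\sigma^x$ and $\sigma^y$ rotations on two qubits, the input $|00\rangle$, and
$$H=\tfrac12(I-\sigma_1^z\sigma_2^z)+\tfrac18(I-|11\rangle\langle11|).$$
The ground state $|11\rangle$ is reachable and has energy $0$. Consider the product states with both $\langle\sigma^z_i\rangle>0$. The energy is at least $3/32$ on this region and at least $1/2$ on its boundary, and it equals $1/8$ at the input. The proof of (B) therefore applies.

Now take $m$ disjoint copies and add their Hamiltonians. The Hessian of $E$ is block diagonal, so the descent estimate (3) below holds for each copy separately. The copies are initialized independently. The success probability is therefore at most $(1-c_2)^m$ at every depth.

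## 5 Related work

**Trainability of QNNs.** The kernel calculation of [1] adapts that of Liu et al. [8]. You et al. [2] proved convergence with Haar-random layers by comparing training with Riemannian gradient flow. We use their viewpoint, and Proposition 1 adapts their fidelity argument. A smaller parameter count for their model is announced in [9]. We do not claim that the exponents in (1) are the best available for $SU(d)$. Zhang et al. [10] derived the contrast between $C=E_0$ and $C<E_0$ under a late-time assumption, and sublinear convergence for a related model appears in [11].

**Ansätze with symmetric properties.** When $iH\in\mathfrak g$, the energy is a moment map component and has no spurious minima on the orbit [3, 4]. Theorem 3 instead allows every $H$ and determines the orbits. Wu, Hsieh and Rabitz [5] found gate-fidelity traps under $SU(2)$ and $SU(3)$ symmetry, and left observable landscapes for later study. Spin-1 traps appear in [6].

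**Geometry.** Condition 2 of Theorem 3 is a version of the two-piece property from the theory of tight immersions, where connectedness of top-sets is a standard tool [12]. Sets whose line sections are points, circles or lines are studied in [13]. Homogeneous hypersurfaces of $\mathbb P(V)$ were classified by Takagi [14], although our proof does not use his list. The absence of traps in type III is closely related to strong duality for complex quadratic programs with two constraints [15]. Bounding gradient trajectories by a curve of minimal gradient, using the theorems of Crofton and Bézout, is an idea of D'Acunto and Kurdyka [16].

## 6 Conclusions

Whether a deep symmetric QNN trains on every Hamiltonian is decided by the orbit of its input, and exactly three types of orbit succeed. Our results assume exact gradients and small steps. We have not optimized the depth in (1) or bounded $\tau$ and $\lambda$ for general generators. Outside the isotropic cases, we do not bound the number of steps spent near saddle points.

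## Appendix A. Proof of Theorem 2

Number the gates from left to right. Let $Y_j(\theta)$ be the generator $X_k$ of gate $j$, conjugated by the product of the gates to its left. Then $\partial_j\psi=Y_j\psi$. Put
$$k_\theta(\xi)=\sum_j\big(\operatorname{Re}\langle\xi|Y_j|\psi(\theta)\rangle\big)^2,\qquad\text{so that}\qquad\|\nabla E(\theta)\|^2=k_\theta(\operatorname{grad}f).$$
We use Theorem 3 and four lemmas. The lemmas are proved in A.1–A.4.

**Lemma 1.** *(a) The mixing depth is finite, and $U(\theta^{(0)})$ converges in law to the Haar measure of $\mathcal G$ as $L\to\infty$.*

*(b) If $M$ is admissible, then $V$ has at most two irreducible summands, every point of $M$ is reachable, $\mathfrak g\psi$ projects onto $T_\psi M$, and $0<\lambda\le K$.*

**Lemma 2.** *Let $1\le\rho\le L$ and $J=\log(2d^2L^2/\delta)$. With probability at least $1-\delta$, every $\theta$ with $\|\theta-\theta^{(0)}\|_1\le\rho$ and every $\xi\in T_{\psi(\theta)}M$ satisfy*
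$$|k_\theta(\xi)-Lq_{\psi(\theta)}(\xi)|\le320K\tau\sqrt{L\rho J}\,\|\xi\|^2 .$$

**Lemma 3.** *Let $M$ be admissible and let $H$ be arbitrary.*

*(a) At every critical point of $f$ that is not a global minimum, the Hessian has a negative direction.*

*(b) Put $\sigma(s)=\min\{\|\operatorname{grad}f(x)\|:f(x)=s\}$. Then $\int_{\min f}^{\max f}ds/\sigma(s)\le\Lambda$.*

**Lemma 4.** *Suppose some projective line meets $M$ in a disconnected set. Then there are a Hamiltonian with a unique reachable ground state of energy $0$, an open set $O\subset M$ containing $[\psi_0]$, and $b>0$, such that*
$$f(\psi_0)<b,\qquad f\ge b\text{ on }\partial O,\qquad\inf_Of>0 .$$

**Proof of Theorem 2.**

*Descent.* We have $\partial_iE=\langle[H,Y_i]\rangle$ and, for $i\le j$, $\partial_i\partial_jE=\langle[[H,Y_i],Y_j]\rangle$. The operator $H$ is within $W/2$ of a multiple of the identity, so these quantities are at most $W$ and $2W$ in modulus. Hence $\|\nabla^2E\|\le2LKW$, and the Hessian of the loss has norm at most $3LKW^2$.

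Put $\eta_t=\eta(E(\theta^{(t)})-C)\in[0,\eta W]$. Join consecutive iterates by segments. If $\eta\le\alpha/(4LKW^2)$ with $\alpha\le1$, then every point $\theta$ of the $t$-th segment satisfies
$$\|\nabla E(\theta)-\nabla E(\theta^{(t)})\|\le\tfrac\alpha2\|\nabla E(\theta^{(t)})\|.\tag{3}$$
In particular, $E$ is nonincreasing along the whole polygonal path.

*Part (B).* By Theorem 3, Lemma 4 applies. Put $O'=\{x\in O:f(x)<b\}$. By (3) with $\alpha=1$, a path whose state starts in $O'$ never meets $\partial O$. Its error therefore stays at least $c_1=\inf_Of$.

For each $L$, the initial state lies in $O'$ with positive probability, because $[\psi_0]\in O'$ and $0$ is in the support of the initial law. By Lemma 1(a), the lower limit of these probabilities is at least the invariant measure of the open set $O'$, which is positive. So their infimum $c_2$ is positive.

*Part (A): the path stays near its start.* Take $\rho=2\Lambda\sqrt{K/\lambda}$. Since $J\le3\log(dL/\delta)$, condition (1) gives $1\le\rho\le L$ and $320K\tau\sqrt{L\rho J}\le\alpha L\lambda$. Work on the event of Lemma 2. In the $\ell_1$-ball of radius $\rho$ about $\theta^{(0)}$ we then have
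$$|k_\theta(\xi)-Lq_{\psi(\theta)}(\xi)|\le\alpha L\lambda\|\xi\|^2.\tag{4}$$

Inside this ball, $\|\nabla E\|\ge\sqrt{3L\lambda/4}\,\sigma(E)$. By (3) with $\alpha\le\frac14$, the angle between the path and $-\nabla E$ has cosine at least $0.99$. Thus, until the path leaves the ball,
$$-\dot E\ge0.8\sqrt{L\lambda}\;\sigma(E)\,\|\dot\theta\|_2 .$$
On every nondegenerate segment $\dot E<0$, so we may use $E$ as the integration variable. By Lemma 3(b), the Euclidean length of this part of the path is at most $1.25\Lambda/\sqrt{L\lambda}$. Its $\ell_1$-length is therefore at most $1.25\Lambda\sqrt{K/\lambda}<\rho$. Hence the path never leaves the ball, and it converges to a point $\theta^\infty$ of the ball.

*Statement 1.* The estimate for $Q^{(t)}$ follows from (4), since $q_\psi\ge\lambda\|\cdot\|^2$. Taylor's theorem gives $\varepsilon_t-\varepsilon_{t+1}=(1\pm\alpha/4)\eta_tQ^{(t)}$. Together these give (2).

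*Statement 2.* The point $\theta^\infty$ is critical for the loss. Suppose its state is not a global minimum of $f$. Then $E(\theta^\infty)>C$, so $\nabla E(\theta^\infty)=0$. By (4), the map $\theta\mapsto[\psi(\theta)]\in M$ is a submersion at $\theta^\infty$. The state is therefore critical for $f$. By Lemma 3(a), the Hessian $(E-C)\nabla^2E$ of the loss has a negative eigenvalue at $\theta^\infty$.

We now use the following result [17]. If a $C^2$ function has Hessian norm at most $\beta$ everywhere and $0<\eta<1/\beta$, then the initial points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set. Here $3\eta LKW^2<1$ and $\theta^{(0)}$ has a density. So the supposed event has probability zero.

*Statement 3.* We have
$$\|\operatorname{grad}f\|^2\le4\operatorname{Var}_\psi(H)\le4W(f-E_0),$$
so $\bar Q(\psi^{(t)})\le4LKW\varepsilon_t$. By (2), $\varepsilon_{t+1}\ge(1-\frac32\alpha)\varepsilon_t$. Also $\varepsilon_0>0$ almost surely on our event, because the preimage of a point under a submersion onto $M$ is null. So all $\varepsilon_t$ are positive.

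In normal coordinates $v$ on $M$ at the ground state, $f-E_0=v^\top Bv+O(|v|^3)$ with $B\succeq\Delta I$. In the same coordinates, $\|\operatorname{grad}f\|^2=4v^\top B^2v+O(|v|^3)$. By statement 2 the states converge to the ground state, so
$$\bar Q(\psi^{(t)})\ge(4L\lambda\Delta-o(1))\,\varepsilon_t .$$
For $C<E_0$, substitute this in (2). For $C=E_0$, (2) becomes $\varepsilon_{t+1}=\varepsilon_t-\kappa_t\varepsilon_t^2$, where $\kappa_t$ is bounded and $\liminf\kappa_t\ge\gamma$. Summing $1/\varepsilon_{t+1}-1/\varepsilon_t=\kappa_t/(1-\kappa_t\varepsilon_t)$ gives both bounds. ∎

### A.1 Proof of Lemma 1

(a) Let $\pi$ be a finite-dimensional unitary representation of $\mathcal G$, and put $T_k=\mathbb E\,\pi(e^{\vartheta X_k})$. The characteristic function of a law with a density has modulus less than $1$ away from $0$. So $\|T_kv\|=\|v\|$ only if the $k$-th one-parameter group fixes $v$. It follows that $T_1\cdots T_K$ is a strict contraction on the orthogonal complement of the $\mathcal G$-fixed vectors. Its powers converge to $\int\pi(g)\,dg$. Taking $\pi=\mathcal R$ gives $\tau<\infty$, and the Peter–Weyl theorem gives convergence in law.

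(b) Suppose $V$ is an orthogonal sum of three nonzero invariant subspaces $V_i$, with projections $P_i$. The weights $\|P_i\psi\|$ are constant on $M$, and they are positive because $M$ spans $V$. So $M$ has codimension at least $2$, which excludes types I and III. In type II each $P_i$ would be injective on $V_{\mathbb R}$. This gives $2\dim V_i\ge d$ for all three indices, which is impossible.

So there are at most two irreducible summands. By Schur's lemma, the center of the reductive algebra $\mathfrak g+i\mathbb RI$ is either $i\mathbb RI$ or $i\mathbb RP_1+i\mathbb RP_2$. In both cases it generates a compact torus. The semisimple part also generates a compact group. Hence the group generated by the gates and the global phases is already closed. Every point of $M$ is therefore reachable, and $\mathfrak g\psi$ projects onto $T_\psi M$.

The real span of all $gX_kg^\dagger$ is an ideal of the Lie algebra of $\mathcal G$. It contains each $X_k$, so it contains $\mathfrak g$. Thus $q_\psi(\xi)=0$ forces $\xi=0$. Finally, $\|X_k\|\le1$ gives $q_\psi(\xi)\le K\|\xi\|^2$. ∎

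### A.2 Proof of Lemma 2

Put $S(\theta)=\sum_jY_j\otimes Y_j$ and $\bar S=\sum_k\Pi(X_k\otimes X_k)$. Let $\omega=\frac12(|\psi\rangle\langle\xi|-|\xi\rangle\langle\psi|)$, whose trace norm is at most $\|\xi\|$. For skew-Hermitian $Y$ we have $\operatorname{Re}\langle\xi|Y|\psi\rangle=\operatorname{Tr}(Y\omega)$. Therefore
$$k_\theta(\xi)-Lq_\psi(\xi)=\operatorname{Tr}\big[(S(\theta)-L\bar S)\,\omega^{\otimes2}\big],$$
and it suffices to bound $\|S(\theta)-L\bar S\|$.

Let $s(\vartheta)$ be the operator $S$ for a single layer, and put $z(\vartheta)=s(\vartheta)-\bar S$. Then $z$ is Hermitian, $\|z\|\le2K$ and $\Pi z=0$. Let $g_\ell(\theta)=u(\theta_1)\cdots u(\theta_\ell)$. Since $\bar S$ is invariant,
$$S(\theta)-L\bar S=\sum_{\ell=1}^L\mathcal R_{g_{\ell-1}(\theta)}\,z(\theta_\ell).\tag{5}$$

*At initialization.* Write $g_\ell=g_\ell(\theta^{(0)})$, and let $Z_\ell$ be the $\ell$-th term of (5) at $\theta^{(0)}$. If $\Pi A=0$, then $\|\mathcal T^mA\|\le2^{-\lfloor m/\tau\rfloor}\|A\|$. So $h=\sum_{m\ge0}\mathcal T^m\mathbb Ez$ satisfies $\|h\|\le4K\tau$ and $h=\mathbb Ez+\mathcal Th$. Consequently
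$$D_\ell=Z_\ell+\mathcal R_{g_\ell}h-\mathcal R_{g_{\ell-1}}h$$
are Hermitian martingale differences of norm at most $10K\tau$.

The matrix Azuma inequality [18, Theorem 7.1] says that a sum of $m$ Hermitian martingale differences of size $N$ and norm at most $a$ has norm at least $x$ with probability at most $2Ne^{-x^2/(8ma^2)}$. Apply it with $N=d^2$, and take a union bound over the at most $L^2$ intervals $I$ of layers. With probability at least $1-\delta$, every such interval satisfies
$$\Big\|\sum_{\ell\in I}Z_\ell\Big\|\le10K\tau\sqrt{8|I|J}+8K\tau\le37K\tau\sqrt{|I|J}.\tag{6}$$

*Away from initialization.* Put $\rho_\ell=\|\theta_\ell-\theta_\ell^{(0)}\|_1$ and $w_\ell=g_\ell(\theta)g_\ell^{-1}$. Then $\|w_\ell-w_{\ell-1}\|\le\rho_\ell$. Since $\|\mathcal R_g-\mathcal R_{g'}\|\le4\|g-g'\|$, we also have $\|z(\theta_\ell)-z(\theta_\ell^{(0)})\|\le4K\rho_\ell$. So (5) differs from $\sum_\ell\mathcal R_{w_{\ell-1}}Z_\ell$ by at most $4K\rho$ in norm.

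Split the layers into $\lceil\rho\rceil$ intervals, each of length at most $2L/\rho$. On an interval $[a,b]$, summation by parts gives
$$\sum_{\ell=a}^b\mathcal R_{w_{\ell-1}}Z_\ell=\mathcal R_{w_{b-1}}\sum_{\ell=a}^bZ_\ell-\sum_{\ell=a}^{b-1}(\mathcal R_{w_\ell}-\mathcal R_{w_{\ell-1}})\sum_{m=a}^{\ell}Z_m .$$
Use (6) and add over the intervals:
$$\|S(\theta)-L\bar S\|\le(\lceil\rho\rceil+4\rho)\,37K\tau\sqrt{2LJ/\rho}+4K\rho\le320K\tau\sqrt{L\rho J}.\qquad∎$$

### A.3 Proof of Lemma 3

Let $\mathbb S$ be the unit sphere of $V$ in type I, the unit sphere of $V_{\mathbb R}$ in type II, and the product of the two spheres in type III. The map $\mathbb S\to M$ is a surjective 1-Lipschitz submersion. Pulling $f$ back preserves critical points and does not increase gradient norms. It therefore suffices to prove both claims on $\mathbb S$. There $f(z)=z^\top Az$ for a real symmetric matrix $A$, in real orthonormal coordinates.

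**(a)** At a critical point $z$ we have $Bz=0$. Here $B=A-\mu I$ in types I and II, and $B=A-\mu_1P_1-\mu_2P_2$ in type III, where $P_i$ projects onto $V_i$. The Hessian on tangent vectors is $2v^\top Bv$, and $f(z')-f(z)=z'^\top Bz'$ for $z'\in\mathbb S$. If $z$ is not a global minimum, choose $z'$ with $z'^\top Bz'<0$.

In types I and II, $v=z'+sz$ is tangent for a suitable real $s$, and $v^\top Bv<0$.

In type III, take $v=\zeta z'+sz$ with $\zeta\in\mathbb C$ and $s\in\mathbb R$. Tangency imposes two real linear conditions on three real unknowns, so there is a nonzero solution. It has $\zeta\ne0$, because $z$ is not tangent. Since $B$ is complex-linear and Hermitian, $v^\top Bv=|\zeta|^2z'^\top Bz'<0$.

**(b), types I and II.** The matrix $A$ has at most $d$ distinct eigenvalues. For consecutive eigenvalues $e<e'$ we have $(A-e)(A-e')\succeq0$. So for $f(z)=s\in(e,e')$,
$$\|\operatorname{grad}f\|^2=4(z^\top A^2z-s^2)\ge4(s-e)(e'-s).$$
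Each such interval contributes at most $\pi/2$ to the integral. The total is less than $2d$.

**(b), type III.** Put $N=2d$ and $\mu_i(z)=z^\top P_iAz/r_i^2$. On $\mathbb S\subset\mathbb R^N$,
$$\tfrac14\|\operatorname{grad}f\|^2=\|Az\|^2-r_1^2\mu_1^2-r_2^2\mu_2^2=:\Phi(z).$$
Fix $b\in\mathbb R^N$. For each regular value $s$ in the range of $f$, let $z_s$ minimize $\Phi(z)-2b^\top z$ on $\{f=s\}$. Then
$$\|\operatorname{grad}f(z_s)\|^2\le\sigma(s)^2+16\|b\|.\tag{7}$$
We have $\frac12\nabla\Phi=A^2z-\sum_i\mu_i(P_iA+AP_i)z$ and $P_2=I-P_1$. So Lagrange's condition shows that $z_s$ solves
$$\begin{gathered}\big[A^2-\mu(P_1A+AP_1)-a_1P_1-a_2P_2-a_3A\big]z=b,\\ \|P_1z\|^2=r_1^2,\qquad\|P_2z\|^2=r_2^2,\qquad\mu=\mu_1(z)-\mu_2(z)\end{gathered}\tag{8}$$
for some $(\mu,a_1,a_2,a_3)\in\mathbb R^4$.

The last three equations cut out a manifold of dimension $N+1$ transversally. By Sard's theorem, for almost every $b$ the whole system cuts out a smooth curve $\Gamma$ transversally. Fix such a $b$. Since $z\ne0$ on $\Gamma$, parametric transversality shows that, for almost every unit vector $y$, all zeros of $y^\top z$ on $\Gamma$ are simple. They are then nonsingular solutions of the square system formed by (8) and $y^\top z=0$.

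In the variable groups $z$ and $(\mu,a_1,a_2,a_3)$, this system has $N$ equations of bidegree at most $(1,1)$, two of bidegree $(2,0)$, one of bidegree at most $(2,1)$, and one of bidegree $(1,0)$. The bihomogeneous Bézout theorem [19] bounds its number of isolated complex solutions by the coefficient of $x_1^Nx_2^4$ in
$$(x_1+x_2)^N(2x_1)^2(2x_1+x_2)\,x_1 .$$
This coefficient is $8\binom N4+4\binom N3\le N^4/3$.

By Crofton's formula, the length of a curve on the unit sphere is $\pi$ times its mean number of intersections with a random great hypersphere. Hence $\int_\Gamma\|dz\|\le\pi N^4/3\le17d^4$.

Almost every $s$ is a regular value. The area formula for $f:\Gamma\to\mathbb R$, together with (7), now gives
$$\int\frac{ds}{\sqrt{\sigma(s)^2+16\|b\|}}\le\int_{\Gamma\cap\{\operatorname{grad}f\ne0\}}\frac{|df|}{\|\operatorname{grad}f\|}\le\int_\Gamma\|dz\|\le17d^4 .$$
Let $b\to0$ through such values and apply Fatou's lemma. ∎

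### A.4 Proof of Lemma 4

Write the line section as a disjoint union of nonempty compact sets $C_1$ and $C_2$. Let $P$ project onto the two-dimensional subspace underlying the line. The energy $f_0$ of $I-P$ is nonnegative, and on $M$ it vanishes exactly on $C_1\cup C_2$.

Choose an open $O\subset M$ with $C_2\subset O$ and $\overline O\cap C_1=\emptyset$. Since $M$ is connected, $\partial O$ is nonempty, and $b=\min_{\partial O}f_0>0$. Pick a unit vector $y$ with $[y]\in C_1$ and set
$$H=(I-P)+\tfrac b4\,(I-|y\rangle\langle y|).$$
Its unique ground state is $y$, with energy $0$. We have $f\ge b$ on $\partial O$. We have $\inf_Of>0$ because $[y]\notin\overline O$. The open set $O'=\{x\in O:f(x)<b\}$ contains $C_2$.

It remains to position this construction. After translating by an element of $\mathcal G$, we may assume $[y]=[\psi_0]$. Finite products of gates are dense in $\mathcal G$, so some such product $g$ has $g^{-1}[\psi_0]\in O'$. Replace $(H,O)$ by $(gHg^\dagger,gO)$. The ground state $g\psi_0$ is then reachable, and $[\psi_0]\in gO'$. ∎

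## Appendix B. Proof of Theorem 3

Let $c$ be the real codimension of $M$ in $\mathbb P(V)$. The cone $\hat M=\{\psi\ne0:[\psi]\in M\}$ is a connected real-analytic manifold. Its tangent space $\hat T_\psi$ contains $\mathbb C\psi$ and has real codimension $c$ in $V$. We need two lemmas, proved in B.1 and B.2.

**Lemma 5.** *If all line sections of $M$ are connected or empty and $c\ge2$, then $M$ has type II.*

**Lemma 6.** *If $c=1$ and $V$ is irreducible, then some line section of $M$ is disconnected.*

**Proof of Theorem 3.** Lemma 3(a) gives $1\Rightarrow2$.

For $2\Rightarrow3$, suppose a line section is disconnected. Take $H$ and $O$ from the first two paragraphs of A.4. The minimum of $f$ on $\overline O$ is positive and is attained in $O$. It is a local minimum that is not global.

For $3\Rightarrow1$, we use that a compact submanifold without boundary of a connected manifold of the same dimension is the whole manifold. If $c=0$, this gives type I. If $c\ge2$, Lemma 5 applies. If $c=1$, Lemma 6 gives an orthogonal splitting $V=V_1\oplus V_2$ into nonzero invariant subspaces. The two weights are constant and positive on $M$. So $M$ lies in a connected hypersurface of type III, and therefore equals it. ∎

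### B.1 Proof of Lemma 5

For $\psi\in\hat M$, let $N_\psi$ be the real space of complex-linear functionals on $V$ that are real on $\hat T_\psi$. The map $\beta\mapsto\operatorname{Im}\beta$ identifies $N_\psi$ with the real annihilator of $\hat T_\psi$, so $\dim N_\psi=c$. Every element of $N_\psi$ vanishes at $\psi$, since it is real on $\mathbb C\psi$. Also $N_{\zeta\psi}=\zeta^{-1}N_\psi$ for $\zeta\ne0$.

Call a real space $\mathcal A$ of complex-linear functionals *aligned* if $\operatorname{Im}(\bar\beta\beta')=0$ on $\hat M$ for all $\beta,\beta'\in\mathcal A$.

*Step 1: each $N_\psi$ is aligned.* Let $\phi\in\hat M$ with $[\phi]\ne[\psi]$. The section by the line through these two points is connected, so $[\psi]$ is not isolated in it. There are thus nonzero $\zeta_n\to0$ with $\psi+\zeta_n\phi\in\hat M$. Any limit point $\zeta$ of $\zeta_n/|\zeta_n|$ satisfies $\zeta\phi\in\hat T_\psi$. So $\zeta\beta(\phi)$ is real for every $\beta\in N_\psi$, which proves the claim.

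*Step 2: maximal aligned spaces.* Since $\hat M$ is connected, analytic and spans $V$, a nonzero functional $\beta_0$ is nonzero on a dense subset of $\hat M$. It follows that
$$\{\beta:\operatorname{Im}(\bar\beta_0\beta)=0\text{ on }\hat M\}$$
is aligned. It contains every aligned space containing $\beta_0$. So each nonzero functional lies in a unique maximal aligned space.

An aligned space also satisfies $\mathcal A\cap i\mathcal A=0$, because $\operatorname{Im}(\bar\beta\cdot i\beta)=|\beta|^2$. A real basis of $\mathcal A$ is therefore linearly independent over $\mathbb C$.

*Step 3: uniqueness up to a scalar.* Let $\mathcal A$ be a maximal aligned space of dimension at least $2$. One exists by Step 1, since $c\ge2$. Let $\phi\in\hat M$ be any point at which $\mathcal A$ does not vanish. Multiply $\phi$ by a phase so that all of $\mathcal A$ is real at $\phi$. Choose $\beta_0\in\mathcal A$ with $\beta_0(\phi)=1$, and put $\mathcal A_\phi=\{\beta\in\mathcal A:\beta(\phi)=0\}$. This is a nonzero hyperplane of $\mathcal A$.

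For $\beta\in\mathcal A_\phi$, differentiate $\operatorname{Im}(\bar\beta_0\beta)=0$ at $\phi$ along $v\in\hat T_\phi$. The result is $\operatorname{Im}\beta(v)=0$. So $\mathcal A_\phi\subset N_\phi$.

The aligned space $N_\phi$ thus shares a nonzero element with $\mathcal A$. By Step 2, $N_\phi\subset\mathcal A$, and hence $N_\phi=\mathcal A_\phi$. So $\dim\mathcal A=c+1$, and $\mathcal A$ is the maximal aligned space containing $N_\phi$.

Given two maximal aligned spaces of dimension at least $2$, apply this at a point where neither vanishes. Since $N_{\zeta\phi}=\zeta^{-1}N_\phi$, the two spaces differ by a complex scalar.

*Step 4: a dimension count.* The group permutes these spaces. Therefore $V_0=\bigcap_{\beta\in\mathcal A}\ker\beta$ is invariant. By Step 2, it has complex dimension $d-c-1$, and
$$V_{\mathbb R}=\{v\in V_0^\perp:\beta(v)\in\mathbb R\text{ for all }\beta\in\mathcal A\}$$
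has real dimension $c+1$ and satisfies $V_0^\perp=V_{\mathbb R}\oplus iV_{\mathbb R}$.

By alignment, each point of $M$ has a unit representative $v_0+v_1$ with $v_0\in V_0$ and $v_1\in V_{\mathbb R}$. By invariance, $\|v_0\|$ and $\|v_1\|$ are constant on $M$. If $V_0\ne0$, then $M$ lies in a smooth image of a product of spheres of total dimension
$$2(d-c-1)-1+c=2d-3-c<2d-2-c=\dim M .$$
This is impossible. So $V_0=0$ and $\dim M=d-1$. Then $M$ lies in the real projective space of $V_{\mathbb R}$, which is connected and has the same dimension. The two are equal. ∎

### B.2 Proof of Lemma 6

Let $\mathfrak k$ be the Lie algebra of the group. Choose a maximal torus, a Borel subalgebra $\mathfrak b\subset\mathfrak k_{\mathbb C}$ containing its Lie algebra, and a unit highest weight vector $v_+$. Let $M_0$ be the orbit of $[v_+]$.

Since $\mathfrak k_{\mathbb C}=\mathfrak k+\mathfrak b$ and $\mathfrak bv_+\subset\mathbb Cv_+$, the tangent space at $v_+$ to the cone over $M_0$ is the complex subspace
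$$T=\mathbb Cv_++\mathfrak kv_+=\mathbb Cv_++\mathfrak k_{\mathbb C}v_+ .$$
No orbit is open, since an open compact orbit would be all of $\mathbb P(V)$. So $T\ne V$. Hence $M_0$ has real codimension at least $2$ and is disjoint from $M$.

The space $T$ is $\mathfrak b$-invariant, so $T^\perp$ is invariant under the opposite Borel subalgebra. By Lie's theorem, $T^\perp$ contains a unit lowest weight vector $v_-$. By irreducibility, the longest Weyl group element maps $[v_+]$ to $[v_-]$. So $[v_-]\in M_0$.

The highest weight space is one-dimensional, so $v_+$ and $v_-$ have different weights. The torus therefore rotates the line $\mathbb L$ through $[v_+]$ and $[v_-]$ about these two poles. Put
$$\chi(s)=[\cos s\;v_++\sin s\;v_-],\qquad0\le s\le\pi/2 .$$
Then $\mathbb L\cap M$ consists of one circle of latitude for each $s$ with $\chi(s)\in M$. We show that the number of such $s$ is finite, even and nonzero.

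*Finite and even.* The geodesic $\chi$ is normal to $M_0$ at $s=0$. The inner product of its velocity with any Killing field is constant, so it is normal to every orbit it meets. It therefore crosses the hypersurface $M$ transversally, and so finitely often. Close $\chi$ to a loop by a path in $M_0$. Since $\mathbb P(V)$ is simply connected, this loop has mod 2 intersection number zero with $M$. So the number of crossings is even.

*Nonzero.* By analyticity, the points on orbits of maximal dimension are dense, and these orbits are hypersurfaces. One of them therefore lies in the set of points at some small distance $\epsilon>0$ from $M_0$. For small $\epsilon$ this set is a hypersurface, equivariantly diffeomorphic to the unit normal bundle of $M_0$. It is connected because $M_0$ has codimension at least $2$. So it is a single orbit, and the group is transitive on the unit normal bundle.

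A shortest geodesic from $M_0$ to $M$ is normal to $M_0$ and has length at most $\pi/2$, the diameter of $\mathbb P(V)$. A group element carries it to an initial arc of $\chi$. Hence $\chi$ meets $M$.

So $\mathbb L\cap M$ is a finite union of at least two disjoint circles. ∎

## Appendix C. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $F(\psi)=|\langle\psi^*|\psi\rangle|^2$ and $\varepsilon=f-E_0$. In both isotropic cases,
$$\|\operatorname{grad}F\|^2=4F(1-F),\qquad\langle\operatorname{grad}F,\operatorname{grad}f\rangle=-4F\varepsilon,$$
$$\|\operatorname{grad}f\|^2\le4W\varepsilon,\qquad\Delta(1-F)\le\varepsilon\le W(1-F).$$
By (4), the symmetric bilinear form of $k_\theta$ is within $\alpha L\lambda$ of $L\lambda\langle\cdot,\cdot\rangle$ in operator norm. As a function of $\theta$, $F$ has Hessian norm at most $2LK$. With $F_t=F(\psi^{(t)})$, Taylor's theorem gives
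$$F_{t+1}-F_t\ge4\eta_tL\lambda\,\varepsilon_t\Big[F_t-\alpha\sqrt{F_tW/\Delta}-(1+\alpha)\eta_tLKW\Big].$$

If $F_t\ge a$, each subtracted term is at most $F_t/4$. By induction, $F_t\ge a$ for all $t$, and
$$F_{t+1}\ge F_t+\kappa F_t(1-F_t),\qquad\kappa=2\eta L\lambda\Delta(E_0-C)\le1 .$$
Each step therefore multiplies $(1-F_t)/F_t$ by at most $(1-\kappa F_t)/(1+\kappa-\kappa F_t)\le1-\kappa/2$. This ratio is initially at most $1/a$, and $\varepsilon_t\le W(1-F_t)/F_t$. ∎

**Proof of Corollary 1.** Admissible orbits have dimension $2d-2$, $d-1$ or $2d-3$, which is always at least $d-1$. By Lemma 1(b), their dimension is at most $\dim\mathfrak g$. This proves (a). Case (b) is contained in Lemma 1(b). For (c), an orbit of type II is totally real of positive dimension, and an orbit of type III has odd dimension. Neither is a complex submanifold. ∎
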